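\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{L_{\kappa}}
\newcommand{\hx}{\hat{x}_{\kappa}}
\newcommand{\hmu}{\hat{\mu}_{\kappa}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\bmax}[1]{\|#1\|_{2,\infty}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{talgorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Asynchronous Multi-Agent
Primal-Dual Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rates of Hale,
Nedi\'{c}, and Egerstedt for a primal-dual method in which asynchronous agents
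update the primal variables and a cloud computer updates the dual variables.
Each dual update is a contraction plus an error, and the dual rate follows from
this by the Cauchy--Schwarz inequality. The proof keeps the original hypotheses
and stepsizes and eliminates one of the two error terms in the original bound.
One of those hypotheses is a block contraction condition, which the original
paper asserts to be automatic. We show by a four-agent counterexample that it is
not automatic and that the rates are false without it.
\end{abstract}

\section{Introduction}
Agents that solve an optimization problem over a network often compute at
different speeds and act on outdated messages. Hale, Nedi\'{c}, and
Egerstedt~\cite{hne} proposed a method for constrained convex problems in this
setting. The agents take projected gradient steps on a regularized Lagrangian,
with no bound on their delays, while a cloud computer occasionally collects
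their states and updates a shared dual variable. The main result,
\cite[Theorem~1]{hne}, bounds the dual error in terms of the number of
communication cycles completed between dual updates. Its companion,
\cite[Theorem~2]{hne}, bounds the primal error.

This paper gives a simpler proof of these results. The proof in~\cite{hne}
begins by squaring the dual error. This couples the agents' error to every other
quantity and produces three cross terms, each needing its own estimate. We
instead split off the agents' error with the triangle inequality. For dual
stepsize $\rho$ and dual regularization parameter $\beta$, the result is a
linear recursion with coefficients $1-\rho\beta$ and $\rho$. The rate
$(1-\rho\beta)^2+\rho^2$ of~\cite{hne} is the squared length of this coefficient
vector, so Cauchy--Schwarz finishes the proof. The bound obtained is stronger
than the original one.

One hypothesis needs comment. Both theorems of~\cite{hne} are stated under
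Assumptions~1--7 of that paper, and we prove them under the same assumptions.
The seventh requires the agents' updates to map each of a certain sequence of
boxes into the next. Proposition~2 of~\cite{hne} claims that this always holds.
That proposition is false, and we show that both theorems fail if the assumption
is dropped. We also give conditions under which it does hold.

Our tools come from earlier work. Koshal, Nedi\'{c}, and Shanbhag~\cite{kns}
analyzed dual methods for the same regularized Lagrangian.
Lemma~\ref{lem:mono} below is the standard inequality behind their Lemma~4.1
and, as we recall it, the contraction factor $1-\rho\beta$ for exact dual steps
is also theirs. Treating an inexact gradient step as a perturbed contraction is
classical; see \cite[Proposition~3]{slb} for a bound of this type. Our primal
estimate is the nested-box induction of Bertsekas~\cite{b83},
\cite[Section~6.2]{bt}, with cycles counted as in~\cite{hne}. The simplification
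lies in how these tools are combined in the dual space, and we prove each one in
the form we use.

The closest later analyses known to us are those of Hendrickson and
Hale~\cite{hh20,hh21}, who also distribute the dual updates. The proof of
\cite[Theorem~3]{hh20} again squares first and estimates the cross terms one by
one, and \cite[Theorem~3]{hh21} has the factor $(1-\rho\beta)^2+2\rho^2$ in our
notation. Those papers assume a diagonally dominant Hessian, and Ubl and
Hale~\cite{uh} assume a block version for quadratic programs. That unbounded
delays call for a condition of this kind has been known since Chazan and
Miranker~\cite{cm}; see also \cite[Section~6.3]{bt}. Our counterexample adapts
this classical divergence mechanism to the setting of~\cite{hne}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} states
the algorithm. Section~\ref{sec:main} contains the convergence proof.
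Section~\ref{sec:counter}, on which that proof does not depend, examines the
seventh assumption. Section~\ref{sec:con} concludes.

\section{Multi-Agent Problem and Regularization} \label{sec:problem}
We keep the notation of~\cite{hne} and its numbering of assumptions. We write
$[N]=\{1,\ldots,N\}$ and use $\|\cdot\|$ for the Euclidean norm of a vector and
the spectral norm of a matrix. The Euclidean projection $\Pi_C$ onto a closed
convex set $C$ is non-expansive. If $z$ minimizes a differentiable function $h$
over $C$, then $z=\Pi_C[z-\eta\nabla h(z)]$ for every $\eta>0$.

\subsection{Problem Statement}
Agent $i\in[N]$ controls a block $x_i\in X_i\subset\R^{n_i}$ of the vector
$x\in X:=X_1\times\cdots\times X_N$. The goal is to minimize $f(x)$ over $X$
subject to $g(x)=(g_1(x),\ldots,g_m(x))^T\le 0$.

\begin{assumption} \label{as:sets}
Each $X_i$ is a non-empty compact convex set. \hfill $\lozenge$
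\end{assumption}
\begin{assumption}
The cost $f$ is convex and $C^2$. \hfill $\lozenge$
\end{assumption}
\begin{assumption}
Each $g_j$ is convex and $C^2$. \hfill $\lozenge$
\end{assumption}
\begin{assumption} \label{as:slater}
Some $\bar{x}\in X$ satisfies $g(\bar{x})<0$. \hfill $\lozenge$
\end{assumption}

In~\cite{hne}, $f$ is a sum of local costs and a coupling cost, but this
decomposition is not needed. We set
\[
f^*=\min_{x\in X}f(x),\quad M_g=\max_{x\in X}\|\nabla g(x)\|,\quad
L_x=\max_{i\in[N]}\operatorname{diam}X_i,\quad D_x=\operatorname{diam}X .
\]
Since $X$ is convex, $g$ is $M_g$-Lipschitz on $X$.

\subsection{Tikhonov Regularization}
For $\kappa=(\alpha,\beta)$ with $\alpha,\beta>0$, define
\begin{gather*}
\Lk(x,\mu)=f(x)+\frac{\alpha}{2}\|x\|^2+\mu^Tg(x)-\frac{\beta}{2}\|\mu\|^2,\\
M=\left\{\mu\in\R^m_+ : \|\mu\|_1\le
\frac{f(\bar{x})+\frac{\alpha}{2}\|\bar{x}\|^2-f^*}{\min_j\{-g_j(\bar{x})\}}
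\right\}.
\end{gather*}
The following standard lemma identifies the point that the algorithm seeks.

\begin{lemma} \label{lem:saddle}
Under Assumptions~\ref{as:sets}--\ref{as:slater}, $\Lk$ has a unique saddle
point $(\hx,\hmu)$ on $X\times\R^m_+$, and $\hmu\in M$.
\end{lemma}
\emph{Proof:}
Let $\hx$ minimize
$F(x)=f(x)+\frac{\alpha}{2}\|x\|^2+\frac{1}{2\beta}\|g(x)_+\|^2$ over $X$, where
$(\cdot)_+$ is the componentwise positive part. Then $\hmu:=g(\hx)_+/\beta$
maximizes $\Lk(\hx,\cdot)$ over $\R^m_+$. Since
$\nabla_x\Lk(\hx,\hmu)=\nabla F(\hx)$, the point $\hx$ minimizes the convex
function $\Lk(\cdot,\hmu)$ over $X$. Strict convexity in $x$ and strict
concavity in $\mu$ give uniqueness. Finally, $\hmu\in M$ because
\[
f^*\le\Lk(\hx,0)\le\Lk(\bar{x},\hmu)\le
f(\bar{x})+\frac{\alpha}{2}\|\bar{x}\|^2-\|\hmu\|_1\min_j\{-g_j(\bar{x})\}.
\tag*{$\blacksquare$}
\]

\section{Asynchronous Update Laws} \label{sec:alg}
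This section restates \cite[Algorithm~2]{hne}. Agent $i$ stores a vector
$x^i\in X$, in which $x^i_i$ is its own state and $x^i_j$ is its possibly
outdated copy of the state of agent $j$. Its \emph{essential neighbors} form the
set $\Nb_i$ of indices $j\ne i$ such that $\nabla_{x_i}\Lk$ depends on $x_j$.
This relation is symmetric. We call the period in which the agents hold the dual
value $\mu(t)$ \emph{epoch} $t$. The primal and dual stepsizes are $\gamma>0$
and $\rho>0$, and
\[
\theta^t_i(y):=\Pi_{X_i}\big[y_i-\gamma\nabla_{x_i}\Lk(y,\mu(t))\big].
\]

\begin{talgorithm} \label{alg:async}
All agents start from $x(0)\in X$ and $\mu(0)\in M$. During epoch $t$, each
agent $i$ does the following at arbitrary ticks of a virtual clock.
\begin{itemize}
\item It updates its state by $x^i_i\gets\theta^t_i(x^i)$.
\item It sends $x^i_i$ to an agent $j\in\Nb_i$, which overwrites $x^j_i$ when
the message arrives.
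\item It sends $x^i_i$ to the cloud.
\end{itemize}
Once the cloud holds a state sent in epoch $t$ by every agent, it stacks these
states into $x^c_t\in X$ and broadcasts
\begin{equation} \label{eq:dual}
\mu(t+1)=\Pi_M\big[(1-\rho\beta)\mu(t)+\rho g(x^c_t)\big].
\end{equation}
The agents carry their stored vectors into epoch $t+1$. \hfill $\triangle$
\end{talgorithm}

Two assumptions govern the timing.

\begin{assumption}
No agent ever stops updating or delivering new states to its essential neighbors
and to the cloud, and the cloud never stops updating. \hfill $\lozenge$
\end{assumption}
\begin{assumption} \label{as:comms}
(a)~Each broadcast has finite delay. (b)~A message between agents is discarded
unless it arrives in the epoch in which it was sent. (c)~Messages do not
overtake one another. (d)~There are times $0=k_0<k_1<\cdots$ such that, for
every agent, epoch $t$ consists of the ticks $k_t\le k<k_{t+1}$.
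\hfill $\lozenge$
\end{assumption}

Progress within an epoch is measured in cycles.

\begin{definition}
The first \emph{cycle} of epoch $t$ starts at $k_t$, and each later one starts
when its predecessor ends. A cycle ends once every agent has computed a new
state during that cycle and each of its essential neighbors has received such a
state. We let $c(t)$ be the number of cycles completed in epoch $t$ before the
first block of $x^c_t$ is sent. \hfill $\Diamond$
\end{definition}

\section{Convergence of the Asynchronous Method} \label{sec:main}
The agents' target in epoch $t$, and the error with which they report it, are
\[
\hat{x}^t:=\argmin_{x\in X}\Lk(x,\mu(t))
\qquad\text{and}\qquad e_t:=\|x^c_t-\hat{x}^t\|.
\]
We first bound $e_t$ and then derive the overall rates.

\subsection{Convergence in the Primal Space}
Let $L_p=\max_{X\times M}\|\nabla_x^2\Lk\|$. As in~\cite{hne}, we take
$\alpha<L_p$ and $\gamma\in(0,2/L_p)$ throughout, so that
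\[
q_p:=\max\{|1-\gamma\alpha|,|1-\gamma L_p|\}\in(0,1).
\]
Write $\bmax{y}=\max_i\|y_i\|$, and let $D(k_t)$ be the value of
$\max_i\bmax{x^i-\hat{x}^t}$ at time $k_t$. Note that $D(k_t)\le L_x$. The boxes
used in~\cite{hne} are
\begin{equation} \label{eq:boxes}
X^t(s)=X^t_1(s)\times\cdots\times X^t_N(s),\qquad
X^t_i(s)=\big\{y_i\in X_i:\|y_i-\hat{x}^t_i\|\le q_p^sD(k_t)\big\}.
\end{equation}
They are nested product sets that shrink to $\{\hat{x}^t\}$, which is what parts
(a)--(c) of \cite[Assumption~7]{hne} require. The remaining part is the
following.

\begin{assumption} \label{as:box}
For all $t,s\ge0$ and $i\in[N]$, the map $\theta^t_i$ sends $X^t(s)$ into
$X^t_i(s+1)$. \hfill $\lozenge$
\end{assumption}

\begin{lemma} \label{lem:primal}
Under Assumptions~\ref{as:sets}--\ref{as:box},
$e_t\le\sqrt{N}L_xq_p^{c(t)}$ for all $t\ge0$.
\end{lemma}
\emph{Proof:}
Fix $t$. A block $x^i_j$ with $j\notin\Nb_i\cup\{i\}$ affects no computation, so
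in this proof we may take it to be $\hat{x}^t_j$. We claim that every $x^i$ lies
in $X^t(s)$ from the end of cycle $s$ (from time $k_t$ if $s=0$) until the end
of the epoch.

At time $k_t$, every $x^i$ lies in $X^t(0)$. Updates preserve this by
Assumption~\ref{as:box}. So do deliveries, since by
Assumption~\ref{as:comms}(b) they copy a block held earlier in the same epoch.
Now suppose that the claim holds for $s$. Then every state that an agent $j$
computes after cycle $s$ lies in $X^t_j(s+1)$. By the end of cycle $s+1$, agent
$j$ and its essential neighbors all hold such a state, and by
Assumption~\ref{as:comms}(c) they never return to an older one. This proves the
claim for $s+1$.

Hence each of the $N$ blocks of $x^c_t-\hat{x}^t$ has norm at most
$q_p^{c(t)}L_x$. \hfill $\blacksquare$

\subsection{Overall Convergence Rates}
Both rates rest on one inequality among the vectors
\[
u_t:=\mu(t)-\hmu,\qquad d_t:=\hat{x}^t-\hx,\qquad v_t:=g(\hat{x}^t)-g(\hx),
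\]
together with the Lipschitz bound $\|v_t\|\le M_g\|d_t\|$.

\begin{lemma} \label{lem:mono}
Under Assumptions~\ref{as:sets}--\ref{as:slater},
$u_t^Tv_t\le-\alpha\|d_t\|^2$.
\end{lemma}
\emph{Proof:}
The $\alpha$-strongly convex functions $\Lk(\cdot,\mu(t))$ and
$\Lk(\cdot,\hmu)$ are minimized over $X$ at $\hat{x}^t$ and $\hx$, respectively.
Therefore
\[
\Lk(\hat{x}^t,\mu(t))-\Lk(\hx,\mu(t))\le-\frac{\alpha}{2}\|d_t\|^2,\qquad
\Lk(\hx,\hmu)-\Lk(\hat{x}^t,\hmu)\le-\frac{\alpha}{2}\|d_t\|^2 .
\]
The two left-hand sides add up to $u_t^Tv_t$. \hfill $\blacksquare$

We can now prove the main theorem.

\begin{theorem} \label{thm:dual}
Let Assumptions~\ref{as:sets}--\ref{as:box} hold, let $\gamma\in(0,2/L_p)$, and
let
\[
0<\rho<\rho_0:=\min\left\{\frac{2\alpha}{M_g^2+2\alpha\beta},\,
\frac{2\beta}{1+\beta^2}\right\}.
\]
Then $q_d:=(1-\rho\beta)^2+\rho^2\in(0,1)$ and, for all $t\ge0$,
\begin{equation} \label{eq:main}
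\|\mu(t+1)-\hmu\|^2\le q_d^{t+1}\|\mu(0)-\hmu\|^2
+\sum_{\ell=0}^{t}q_d^{t-\ell}\Big(q_dNM_g^2L_x^2q_p^{2c(\ell)}\Big).
\end{equation}
\end{theorem}
\emph{Proof:}
Put $a=1-\rho\beta$. The two upper bounds on $\rho$ say that
$\rho M_g^2<2\alpha a$ and that $q_d<1$. In particular $a>0$, and
Lemma~\ref{lem:mono} gives
\[
\|au_t+\rho v_t\|^2\le a^2\|u_t\|^2-\rho\,(2\alpha a-\rho M_g^2)\|d_t\|^2
\le a^2\|u_t\|^2 .
\]
Since $\hmu$ maximizes $\Lk(\hx,\cdot)$ over $M$, we have
$\hmu=\Pi_M[a\hmu+\rho g(\hx)]$. Subtracting this from~\eqref{eq:dual} and using
non-expansiveness,
\begin{equation} \label{eq:step}
\|u_{t+1}\|\le\|au_t+\rho v_t\|+\rho\|g(x^c_t)-g(\hat{x}^t)\|
\le a\|u_t\|+\rho M_ge_t .
\end{equation}
Since $a^2+\rho^2=q_d$, Cauchy--Schwarz gives
$\|u_{t+1}\|^2\le q_d\big(\|u_t\|^2+M_g^2e_t^2\big)$. Inserting
Lemma~\ref{lem:primal} and iterating yields~\eqref{eq:main}.
\hfill $\blacksquare$

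Theorem~1 of~\cite{hne} is the same statement with the non-negative term
\[
2\sqrt{N}\rho^2M_g^2L_xD_x\,q_p^{c(\ell)}
\]
added inside the parentheses in~\eqref{eq:main}, so it follows at once. Without
that term, the contribution of epoch $\ell$ decays as $q_p^{2c(\ell)}$ rather
than $q_p^{c(\ell)}$. The next result is \cite[Theorem~2]{hne}.

\begin{theorem} \label{thm:primal}
Let Assumptions~\ref{as:sets}--\ref{as:box} hold and let $\gamma\in(0,2/L_p)$.
Then, for all $t\ge0$,
\[
\|x^c_t-\hx\|\le\sqrt{N}L_xq_p^{c(t)}+\frac{M_g}{\alpha}\|\mu(t)-\hmu\|.
\]
\end{theorem}
\emph{Proof:}
We have $\|x^c_t-\hx\|\le e_t+\|d_t\|$. Lemma~\ref{lem:primal} bounds the first
term. Lemma~\ref{lem:mono} gives $\alpha\|d_t\|^2\le M_g\|u_t\|\|d_t\|$, which
bounds the second. \hfill $\blacksquare$

\begin{remark} \label{rem:sharp}
Inequality~\eqref{eq:step} uses neither Assumption~\ref{as:box} nor the
restriction $\rho<2\beta/(1+\beta^2)$. Thus, under
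Assumptions~\ref{as:sets}--\ref{as:comms} alone and for
$0<\rho<2\alpha/(M_g^2+2\alpha\beta)$,
\[
\|\mu(t+1)-\hmu\|\le(1-\rho\beta)^{t+1}\|\mu(0)-\hmu\|
+\rho M_g\sum_{\ell=0}^{t}(1-\rho\beta)^{t-\ell}e_\ell .
\]
In particular, $(x^c_t,\mu(t))\to(\hx,\hmu)$ whenever $e_t\to0$, and the dual
stepsize need not shrink with $\beta$. \hfill $\Diamond$
\end{remark}

\section{The Block Contraction Assumption} \label{sec:counter}
In this section we give checkable conditions for Assumption~\ref{as:box}. We
then show that the theorems of~\cite{hne} are false without it.

\subsection{Sufficient Conditions}
Let $H_{ij}$ be the $(i,j)$ block of $\nabla_x^2\Lk(x,\mu)$, and let
$r_i=\sum_{j\ne i}\|H_{ij}\|$. The following is the usual diagonal dominance
argument; compare \cite[Section~6.3]{bt} and~\cite{uh}. Case~(i) covers
separable problems.

\begin{proposition}
Let Assumptions~\ref{as:sets}--\ref{as:comms} hold. Suppose that either
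(i)~$\gamma<2/L_p$ and $r_i=0$ on $X\times M$ for all $i$, or
(ii)~$\gamma\le1/L_p$ and $H_{ii}\succeq(\alpha+r_i)I$ on $X\times M$ for all
$i$. Then Assumption~\ref{as:box} holds.
\end{proposition}
\emph{Proof:}
We always have $\alpha I\preceq H_{ii}\preceq L_pI$, and in case~(ii) also
$0\preceq I-\gamma H_{ii}\preceq(1-\gamma\alpha-\gamma r_i)I$. In both cases,
then, $\|I-\gamma H_{ii}\|+\gamma r_i\le q_p$. Hence the derivative of
$y\mapsto y_i-\gamma\nabla_{x_i}\Lk(y,\mu(t))$ in a direction $h$ has norm at
most $q_p\bmax{h}$. Integrate along the segment from $\hat{x}^t$ to $y\in X$ and
project onto $X_i$. Since $\theta^t_i(\hat{x}^t)=\hat{x}^t_i$, this gives
$\|\theta^t_i(y)-\hat{x}^t_i\|\le q_p\bmax{y-\hat{x}^t}$.
\hfill $\blacksquare$

\subsection{Failure of the Rates in the General Case}
Take four agents with $X_i=[-1,1]$, and let
\[
f(x)=\tfrac12(x_1+x_2+x_3+x_4)^2,\quad g(x)=x_1,\quad
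\alpha\in\{1,3\},\quad\beta=1,\quad\rho=\tfrac12 .
\]
The Slater point $(-1,1,0,0)$ gives $M=[0,\alpha]$, and $(\hx,\hmu)=(0,0)$. The
constants are $M_g=1$, $L_x=2$, $D_x=4$, $L_p=4+\alpha$, $\rho_0\ge2/3$, and
$q_d=1/2$.

Start from $\mu(0)=0$ and $x(0)=\one$, the all-ones vector. Divide epoch $0$
into rounds. In each round, every agent makes $p$ updates without communicating,
and then all agents exchange states without delay. A round is exactly one cycle.
After an even number $c$ of rounds, all agents report to the cloud, so that
$c(0)=c$. Repeating this schedule in later epochs, we satisfy
Assumptions~\ref{as:sets}--\ref{as:comms}.

By symmetry $x^c_0=z\one$ for some $z$, and $\mu(1)=z/2$ if $z\ge0$. At $t=0$,
Theorems~1 and~2 of~\cite{hne} would then give, respectively,
\begin{equation} \label{eq:false}
z^2/4\le8q_p^{2c}+8q_p^{c}\qquad\text{and}\qquad 2z\le4q_p^{c}.
\end{equation}
Our first example shows that Assumption~\ref{as:box} cannot be dropped, however
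small the primal stepsize is.

\begin{example}
Let $\alpha=1$, let $\gamma\in(0,2/5)$ be arbitrary, and let
$p=\lceil2/\gamma\rceil$. While agent $i$ stores the value $1$ for the other
three states, its partial derivative is $2x^i_i+3\ge1$. Each update therefore
lowers its state by at least $\gamma$ or leaves it at $-1$. The first round thus
takes $\one$ to $-\one$, and by symmetry the second takes $-\one$ back to
$\one$. Hence $z=1$, and both inequalities in~\eqref{eq:false} fail for large
$c$. \hfill $\triangle$
\end{example}

One might instead read \cite[Assumption~7]{hne} as asking only for \emph{some}
family of nested boxes, not necessarily the family~\eqref{eq:boxes}. The rates
fail under that reading too.

\begin{example} \label{ex:slow}
Let $\alpha=3$, $\gamma=1/5$, and $p=2$, so that $q_p=2/5$. With $\delta_{i1}$
the Kronecker delta,
\[
\theta^t_i(y)=\Pi_{[-1,1]}\Big[\tfrac15\Big(y_i-\sum_{j\ne i}y_j
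-\mu(t)\delta_{i1}\Big)\Big].
\]
These maps are $\frac45$-Lipschitz with respect to $\bmax{\cdot}$. Hence the
boxes~\eqref{eq:boxes}, with $4/5$ in place of $q_p$, satisfy all four parts of
\cite[Assumption~7]{hne}. In a round of epoch $0$ that starts at $w\one$, each
state moves from $w$ to $-2w/5$ and then to $-17w/25$. Thus $z=(17/25)^c$. Since
$17/25>(17/25)^2>2/5$, both inequalities in~\eqref{eq:false} fail for large $c$.
\hfill $\triangle$
\end{example}

\begin{remark}
The proof of \cite[Proposition~2]{hne} relies on \cite[Lemma~4]{hne}, which
bounds the matrix norm induced by $\bmax{\cdot}$ by the spectral norm. The proof
of that lemma maximizes over the Euclidean unit sphere where the unit sphere of
$\bmax{\cdot}$ is required. In Example~\ref{ex:slow}, the matrix
$I-\gamma\nabla_x^2\Lk=\frac15(2I-\one\one^T)$ has spectral norm $2/5$ but
induced norm $4/5$. \hfill $\Diamond$
\end{remark}

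\section{Conclusion} \label{sec:con}
The convergence rates of~\cite{hne} were derived from an induction over cycles,
one monotonicity inequality, and a linear recursion for the dual error. This
argument removes the more slowly decaying error term from the dual bound. The
block contraction condition under which the rates are stated was shown to be
a real restriction: it holds for separable problems and, with
$\gamma\le1/L_p$, for block diagonally dominant ones, but the rates can fail
without it.

\end{document}
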